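# Exact Phaseless Imaging from a One-Dimensional Periodogram with Nonlinear Decoding Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We present an initialization method and an exact recovery theory for one-dimensional Fourier phase retrieval under nonlinear decoding priors. A typical periodogram is shared by $2^{N-1}$ signals of length $N$. We show that it nevertheless reveals a computable component of a white Gaussian signal. A polynomial-time procedure returns a short list of unit vectors, one of which has squared inner product at least $N^{2-\sqrt2}/\operatorname{polylog}N$ with the signal. Without oversampling, the optimal value is about $\log N$. With oversampling, no estimator exceeds order $N^{1-c}$. We then consider any decoder of complexity $k$ that ends in a Gaussian linear layer. Given an encoder that projects onto the range of the hidden layers, a signal is recovered at a linear rate, with no warm start, once $N\ge k^{1+1/\sqrt2}\operatorname{polylog}k$. For signals that are sparse in a Gaussian dictionary, the whole algorithm runs in polynomial time with sample exponent $1.707\ldots$ in place of $2$.

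## I. Introduction

### A. Motivation and Prior Art

Recovering a one-dimensional signal from its Fourier intensity is the basic example of an ill-posed phaseless problem. Any zero of the $z$-transform can be reflected in the unit circle without changing the data [3]. A prior may single out one of the resulting solutions, but an algorithm still has to find it.

Kazemi, Yonel and Yazici [1] combine an initializer, an encoder, unrolled Wirtinger Flow [2] and a decoder. They observe that Gaussian phase retrieval is the same problem as one-dimensional Fourier phase retrieval under a *linear* Gaussian generator, and they set the goal of extending this to *nonlinear* decoders. Their guarantee requires the spectral matrix to be close to $\boldsymbol\rho\boldsymbol\rho^H+\|\boldsymbol\rho\|^2\mathbf I$. This leaves the Fourier example open. There the spectral matrix is Toeplitz, so its quadratic form takes the same value at a white signal and at its nearly orthogonal conjugate reversal.

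Other work falls into two categories. The first treats Fourier data. Bendory, Dym, Edidin and Suresh [4] prove uniqueness for real semi-algebraic decoders with a generic last layer, but give no efficient algorithm. Efficient methods use special structure, such as a strong reference impulse [5] or sparsity in the standard basis [6].

The second category treats Gaussian measurements. Global convergence is known for expansive networks whose layers are all random-like [7]. For general priors, projected iterations converge from a warm start [8], [9]. The initializer of [10] is the global optimum of a nonconvex problem, and that of [11] assumes a starting point with constant correlation. For $s$-sparse vectors in dimension $n$, standard efficient initializers use order $s^2\log n$ measurements [12], unless the sampling vectors are specially designed [13]. For a general decoder, the missing step is therefore initialization.

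### B. Our Approach and its Advantages

We initialize from the zeros of the autocorrelation polynomial. The side of the circle on which each zero belongs is unknown, so we replace the zero, in effect, by the midpoint of its two possible positions. This has two consequences.

- The periodogram alone gives a polynomial gain over guessing. Weak recovery is well understood for Gaussian sampling [14], but we know of no earlier result of this kind for the one-dimensional Fourier map.
- One multiplication by the adjoint of the last layer turns the problem into Gaussian denoising. The hidden layers can then have arbitrary weights and widths.

The analysis builds on the Peres–Virág description of the zeros of a Gaussian power series [15]. The link between its Palm measures and reweighted laws appears in [15]–[17]. Our second-moment argument resembles the Kesten–Stigum argument on trees [18]. The refinement stage follows [8], [9] and is included for completeness.

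### C. Notation and Organization of the Paper

We put $\gamma=2-\sqrt2=0.585\ldots$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\mathbb D$ for the unit disk and $d\omega$ for normalized length on its boundary. Also,
$$\operatorname{dist}(\mathbf x,\mathbf x')=\min_\phi\|e^{i\phi}\mathbf x-\mathbf x'\|,\qquad \xi(a,b)=\frac{|a-b|}{|1-a\bar b|}.$$

Section II states the problem and Section III the algorithm. Section IV develops the moment estimates, and Section V gives the guarantees. Section VI concludes. All proofs are in the Appendix.

## II. Problem Statement

### A. The Phase Retrieval Problem

For $\boldsymbol\rho\in\mathbb C^N$, let $p(z)=\sum_{j<N}\rho_jz^j$ and $p^\sharp(z)=\sum_{j<N}\bar\rho_{N-1-j}z^j$. We observe
$$d_m=|p(e^{-\pi im/N})|^2,\qquad 0\le m<2N. \tag{1}$$
On the unit circle, $R:=pp^\sharp$ equals $z^{N-1}|p|^2$. Hence $\mathbf d$ determines $R$ by an inverse Fourier transform, and further samples would add nothing.

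### B. The Decoding Prior

The decoder is $\mathcal H(\mathbf y)=\mathbf W\Phi(\mathbf y)$. The hidden map $\Phi$ takes values in $\mathbb C^n$ and is arbitrary. The known matrix $\mathbf W\in\mathbb C^{N\times n}$ has independent standard complex Gaussian entries. The width $n$ may be much larger than $N$. The linear example of [1] is the case where $\Phi$ is the identity.

Let $\mathbb T$ be the closure of the set of unit vectors that are complex multiples of outputs of $\Phi$. The unknown is $\boldsymbol\rho^*=\theta\mathbf W\mathbf s^*$, with $\theta>0$ and $\mathbf s^*\in\mathbb T$ fixed. The *encoder* $\mathcal G$ maps a vector in $\mathbb C^n$ to a nearest point of $\mathbb T$. This is the projection assumption used in [8], [9].

For a target accuracy $\epsilon\ge0$, we measure complexity by
$$\mathbb U=\Big\{\frac{\mathbf s-\mathbf s^*}{\max(\|\mathbf s-\mathbf s^*\|,\epsilon)}:\mathbf s\in\mathbb T\Big\},\qquad k=1+\Big(\mathbb E\sup_{\mathbf u\in\mathbb U}|\mathbf g^H\mathbf u|\Big)^2, \tag{2}$$
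where $\mathbf g$ is standard complex Gaussian and $0/0=0$.

## III. Network Architecture

### A. Initialization from the Zeros

Fix an integer $\ell\ge2$. Put $r=\sqrt{1-1/\ell}$ and $\tau(a)=\max(r^2-|a|^2,0)$. For $|\omega|=1$ and $F$ analytic in $\mathbb D$, define
$$h_\omega(a)=1-\frac{\tau(a)}4\,\frac{\omega+a}{\omega-a},\qquad q_F(\omega)=F(r\omega)\prod_{a\in\mathbb D:\,F(a)=0}h_\omega(a). \tag{3}$$
To interpret this, write $a=\omega(1-\zeta)$ with $\zeta$ small and $\operatorname{Re}\zeta\gg1/\ell$. Then $h_\omega(a)\approx i\operatorname{Im}\zeta/\zeta$, so the factor $h_\omega(a)$ moves the zero $a$ radially to the circle.

We apply (3) around several centers $\mu\in\mathbb D$. Let
$$\varphi_\mu(z)=\frac{z+\mu}{1+\bar\mu z},\qquad \mathcal U_\mu F=\frac{\sqrt{1-|\mu|^2}}{1+\bar\mu z}\,F\circ\varphi_\mu .$$
The operator $\mathcal U_\mu$ is unitary on the Hardy space $H^2$. The product $R_\mu:=(\mathcal U_\mu p)(\mathcal U_\mu p^\sharp)=\varphi_\mu'\cdot(R\circ\varphi_\mu)$ is known from the data.

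Given a failure level $\eta$, set
$$J=\lceil\eta^{-1}\log^7N\rceil,\qquad \ell=\lfloor N/(J\log^2N)\rfloor .$$
For each of the $J$ centers $\mu=(1-1/J)e^{2\pi it/J}$, $1\le t\le J$, form the vector
$$v_j=\int q_{R_\mu}(\omega)\,\overline{(\mathcal U_\mu z^j)(r\omega)}\,d\omega\qquad(0\le j<\lfloor N/2\rfloor), \tag{4}$$
with the remaining entries zero. The *candidate list* consists of the nonzero vectors among these, normalized to unit length. It depends neither on the decoder nor on the scale of $\mathbf d$.

### B. Encoding and Recurrent Updates

For each candidate $\mathbf v$, compute $\mathbf s=\mathcal G(\mathbf W^H\mathbf v)$. Let $\mathbf s^{(0)}$ be the output with the largest score $\operatorname{Re}(\mathbf s^H\mathbf W^H\mathbf v)$.

Let $\mathbf A$ be the unitary $N$-point Fourier matrix times $\mathbf W$, and let $b_m=\sqrt{d_{2m}/N}$. Then $\mathbf A$ is standard Gaussian and $\mathbf b=\theta|\mathbf A\mathbf s^*|$. With $\mathbf s=\mathbf s^{(l-1)}$, the update is
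$$\mathbf s^{(l)}=\mathcal G\Big(\mathbf s-\frac2N\mathbf A^H\Big(\mathbf A\mathbf s-\frac{\|\mathbf A\mathbf s\|}{\|\mathbf b\|}\,\mathbf b\odot\operatorname{ph}(\mathbf A\mathbf s)\Big)\Big), \tag{5}$$
where $\operatorname{ph}(z)=z/|z|$ acts entrywise and $\operatorname{ph}(0)=1$. After $L$ updates, the output is $\hat{\boldsymbol\rho}=\|\mathbf b\|\,\mathbf W\mathbf s^{(L)}/\|\mathbf W\mathbf s^{(L)}\|$.

## IV. Theoretical Foundations

### A. Approach

Let $f,g$ be independent power series with independent standard complex Gaussian coefficients. Inside the disk, $(p,p^\sharp)$ is close to $(f,g)$, because the two polynomials depend mainly on opposite ends of the signal. The task is thus to estimate $f$ from $fg$. The correlation and energy of our estimate are
$$S=\int q_{fg}(\omega)\overline{f(r\omega)}\,d\omega,\qquad Q=\int|q_{fg}(\omega)|^2d\omega. \tag{6}$$

### B. Background

We use three published results.

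*a) Zeros of $f$* [15, Theorem 1, Propositions 9 and 12]. The zeros form a determinantal process with kernel $K_{z'}(z)=(1-z\bar z')^{-2}$ with respect to normalized area. The law of $f$ is invariant under every $\mathcal U_\mu$. Conditioned on $f(z_1)=\dots=f(z_j)=0$, it is the law of $f(z)\prod_i(z-z_i)/(1-\bar z_iz)$.

*b) Decay of matrix coefficients* [19]. Suppose a unitary representation of $SU(1,1)$ has a dense set of vectors whose matrix coefficients lie in $L^{2+t}$ for all $t>0$. Let $X$ be fixed by the rotation subgroup. If a group element $\Gamma$ moves $0$ to a point of modulus $\xi$, then
$$|\langle\Gamma X,X\rangle|\le C\|X\|^2\sqrt{1-\xi^2}\,\log\frac2{1-\xi^2}. \tag{7}$$

*c) Matrix deviation* [20]. Let $\mathbf G$ be a real standard Gaussian matrix with $M$ rows. Let $\mathbb V$ lie in the ball of radius 2, and put $w=\mathbb E\sup_{\mathbf v\in\mathbb V}|\mathbf g^T\mathbf v|$ for a real standard Gaussian $\mathbf g$. With probability at least $1-2e^{-t^2}$,
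$$\sup_{\mathbf v\in\mathbb V}\big|\|\mathbf G\mathbf v\|-\sqrt M\|\mathbf v\|\big|\le C(w+t). \tag{8}$$

### C. Moments of the Initial Estimate

Let $\sigma$ be continuous on $\mathbb D$, with $|\sigma|\le1$ and $\sigma=1$ outside a compact set. Write $\Pi_f(\sigma)=\prod_{f(a)=0}\sigma(a)$. On the Bergman space with normalized area, define $T_\sigma$ by $\langle T_\sigma u,v\rangle=\int_{\mathbb D}\sigma u\bar v$. Then $T_\sigma-I$ is trace class.

**Lemma 1.** *If $T_\sigma$ is invertible, then for $z,z'\in\mathbb D$,*
$$\mathbb E\big[f(z)\overline{f(z')}\,\Pi_f(\sigma)\big]=(1-z\bar z')\,\det T_\sigma\cdot(T_\sigma^{-1}K_{z'})(z), \tag{9}$$
$$\big|\mathbb E\big[|f(z)f(z')|^2\,\Pi_f(\sigma)\big]\big|\le\frac{2\|T_\sigma^{-1}\|^2\,|\det T_\sigma|}{(1-|z|^2)(1-|z'|^2)}. \tag{10}$$

The weight in (3) is chosen so that $T_{h_\omega}$ is triangular and $T_{h_\omega\bar h_{\omega'}}$ reduces to a tridiagonal matrix.

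**Lemma 2.** *We have $|h_\omega|\le1$. Let $T=T_{h_\omega\bar h_{\omega'}}$ and $m=\min(\ell,\lceil|\omega-\omega'|^{-1}\rceil)$, with $m=\ell$ if $\omega=\omega'$. Then*
$$\|T^{-1}\|\le4,\qquad|\det T|\le C\sqrt{m/\ell},\qquad|(T^{-1}K_{r\omega'})(r\omega)|\le Cm\ell\log\ell .$$
*If $\omega=\omega'$, then $\det T\le C\ell^{1/\sqrt2-1}$.*

**Lemma 3.** *The quantities in (6) satisfy*
$$\mathbb E[S\,\overline{g(0)}]\ge c\ell,\qquad\mathbb E|S|^2\le C\ell^2\log^2\ell,\qquad\mathbb EQ\le C\ell^{\sqrt2}.$$

## V. Recovery Guarantees

### A. Main Results

Throughout, $N$ exceeds an absolute constant and $N^{-1/4}\le\eta\le1/4$.

**Theorem 1 (initialization).** *Let $\boldsymbol\rho\in\mathbb C^N$ be standard complex Gaussian. With probability at least $1-\eta$, the candidate list contains a vector $\mathbf v$ with*
$$|\mathbf v^H\boldsymbol\rho|^2\ge\frac{(\eta N)^{2-\sqrt2}}{\log^{10}N}. \tag{11}$$
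*This remains true if each $d_m$ is perturbed arbitrarily by at most $N^{-C}$. The list can be computed to sufficient accuracy in polynomial time.*

**Theorem 2 (exact recovery).** *In the model of Section II-B, let $0\le\epsilon\le c$ and suppose that*
$$k\le(\eta N)^{2-\sqrt2}/\log^{11}N. \tag{12}$$
*With probability at least $1-2\eta$ over $\mathbf W$, for every $L\ge0$,*
$$\operatorname{dist}(\mathbf s^{(L)},\mathbf s^*)\le\max(\epsilon,2^{-L}),\qquad\operatorname{dist}(\hat{\boldsymbol\rho},\boldsymbol\rho^*)\le C\max(\epsilon,2^{-L})\|\boldsymbol\rho^*\|.$$
*The algorithm makes at most $J+L$ encoder calls and $\operatorname{poly}(N,n,L)$ other arithmetic operations.*

**Theorem 3 (converse).** *Let $\boldsymbol\rho\in\mathbb C^N$ be standard complex Gaussian. Every unit vector $\mathbf v$ computed from $\mathbf d$, at any cost, satisfies $\mathbb E|\mathbf v^H\boldsymbol\rho|^2\le CN^{1-c}$.*

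### B. Sketch of Proof for Theorems 1 and 2

By Lemma 3, the ratio $|S|^2/Q$ reaches $\ell^{2-\sqrt2}$, up to logarithms, with inverse polylogarithmic probability. By (7), the corresponding events at different centers are weakly correlated, so one of them occurs with high probability. A perturbation argument transfers this to the finite signal. The candidates depend on $\mathbf W$ only through $\mathbf W\mathbf s^*$. Hence $\mathbf W^H\mathbf v$ is a multiple of $\mathbf s^*$ plus independent Gaussian noise. Under (12), the encoder removes enough of this noise for (5) to contract.

### C. Key Outcomes

*a) The value of oversampling.* Suppose only the $N$-point Fourier intensities are observed. The conditional covariance of $\boldsymbol\rho$ is then diagonal in the Fourier basis, with independent exponential eigenvalues. The best value of $\mathbb E|\mathbf v^H\boldsymbol\rho|^2$ is their expected maximum, $\sum_{j\le N}1/j$. With twice as many samples, Theorem 1 gives a power of $N$. Theorem 3 shows that this power is less than one.

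*b) Sample complexity.* For fixed $\eta$, condition (12) holds once $N\ge k^{1+1/\sqrt2}\operatorname{polylog}k$. Standard covering bounds give the following values of $k$.

| Hidden map | Bound on $k$ | Accuracy |
|---|---|---|
| $s$-sparse vectors in $\mathbb C^n$ | $Cs\log(en/s)$ | $\epsilon=0$ |
| ReLU network with $N_y$ inputs, depth $D$, widths at most $n$, any weights | $CDN_y\log(2n)$ | $\epsilon=0$ |
| $L_\Phi$-Lipschitz map from the unit ball of $\mathbb R^{N_y}$ to the sphere | $CN_y\log((2+L_\Phi)/\epsilon)$ | $\epsilon>0$ |

In the first row, $\mathcal G$ is hard thresholding followed by normalization. No oracle is involved, and the sample size is subquadratic in $s$.

*c) Limitations.* The last layer is Gaussian, and the guarantee is for each fixed signal. For a general network, the exact encoder is an assumption. The sample size is not linear in $k$. Theorem 3 shows that an initializer which ignores the decoder loses a power of $N$, but it does not restrict algorithms that use $\mathbf W$ from the start.

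## VI. Conclusion

The one-dimensional periodogram carries polynomially significant phase information, and this information can be extracted efficiently from its zeros. It extends exact recovery from the linear Gaussian generator to decoders with arbitrary hidden layers, without a warm start. We do not claim that $2-\sqrt2$ is optimal. The best exponent lies in $[2-\sqrt2,1)$, and finding it is open.

## Appendix: Proof of the Theoretical Results

### A. Proof of Lemma 1

Take $j\in\{1,2\}$. We compute in two ways the intensity of $j$-tuples of zeros at distinct points $z_1,\dots,z_j$, weighted by the product of $\sigma$ over all other zeros. Let $D=\det[(1-z_i\bar z_{i'})^{-1}]$.

First, use the weighted Kac–Rice formula [21, Ch. 6] and the conditional law in Section IV-B. By Cauchy's determinant formula, the moduli of the derivatives of the Blaschke product at its zeros multiply to $D$. The intensity is therefore $D\,\mathbb E[\prod_i|f(z_i)|^2\,\Pi_f(\sigma)]$.

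Second, expand $\prod(1+(\sigma-1))$ and use the determinantal correlations. The result is the series for a Fredholm minor. Both expressions are continuous in the points, so
$$D\;\mathbb E\Big[\prod_i|f(z_i)|^2\,\Pi_f(\sigma)\Big]=\det T_\sigma\cdot\det\big[\langle T_\sigma^{-1}K_{z_{i'}},K_{z_i}\rangle\big]. \tag{13}$$

For $j=1$ this is (9) with $z=z'$. Both sides of (9) are analytic in $z$ and $\bar z'$, so they agree everywhere.

For $j=2$, the last determinant has modulus at most $\|T_\sigma^{-1}\|^2\det[\langle K_{z_{i'}},K_{z_i}\rangle]$. By (13) with $\sigma=1$, this Gram determinant equals $D\,\mathbb E|f(z_1)f(z_2)|^2$. The Cauchy–Schwarz inequality now gives (10). ∎

### B. Proof of Lemma 2

*1) Invertibility.* For distinct points $\omega_1,\omega_2$ of the circle, put
$$\chi_{\omega_1,\omega_2}(a)=\frac{(1-|a|^2)|\omega_1-\omega_2|}{2|\omega_1-a||\omega_2-a|}.$$
We claim that $\int\chi^2|u|^2\le\frac12\|u\|^2$ on the Bergman space. Map the disk to the strip $0<\operatorname{Im}z<\pi$, sending $\omega_1,\omega_2$ to its ends. Then $\chi$ becomes $\sin(\operatorname{Im}z)$. After a Fourier transform along the strip, the claim follows from
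$$\int_0^\pi e^{-2ty}\sin^2y\,dy=\frac1{2(1+t^2)}\int_0^\pi e^{-2ty}dy .$$

Direct calculation gives
$$1-|h_\omega|^2=\frac{\tau(1-|a|^2)/2-\tau^2|\omega+a|^2/16}{|\omega-a|^2},\qquad|h_\omega-h_{\omega'}|\le\chi_{\omega,\omega'}.$$
The first expression is nonnegative because $\tau\le1-|a|^2$. It is at most $\chi_{\omega,-\omega}^2$ by the arithmetic–geometric mean inequality. Since
$$2-2\operatorname{Re}(h_\omega\bar h_{\omega'})=(1-|h_\omega|^2)+(1-|h_{\omega'}|^2)+|h_\omega-h_{\omega'}|^2,$$
we get $\operatorname{Re}\langle Tu,u\rangle\ge\|u\|^2/4$. Thus $\|T^{-1}\|\le4$.

*2) Tridiagonal form.* Under the probability density $(j+1)|a|^{2j}$, the first two moments of $\tau$ are
$$t_j=\frac{r^{2j+4}}{j+2},\qquad t'_j=\frac{2r^{2j+6}}{(j+2)(j+3)},$$
and $\sum_jt_j=\log\ell-r^2$. Define
$$\alpha_j=1-\tfrac{t_j}2+\tfrac{t'_j}{16},\quad\alpha'_j=1+\tfrac{t_j}2+\tfrac{t'_j}{16},\quad\beta_j=1-\tfrac{t'_j}{16},\quad\Delta_j=\alpha_j\alpha_j'-\beta_j^2=\tfrac{t'_j-t_j^2}4 .$$
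Writing $x=j+2$, we have
$$1-\frac1{2x}\le\alpha_j\le1,\qquad\alpha'_j\le1+\frac1{2x}+\frac1{8x^2},\qquad0\le\Delta_j\le\frac{2r^{2x}-r^{4x}}{4x^2}\le\frac1{4x^2}. \tag{14}$$

For $u=\sum u_ja^j$ and $v=\sum v_ja^j$, set $U_j=\sum_{i\le j}u_i\omega^i$ and $V_j=\sum_{i\le j}v_i\omega'^i$, with $U_{-1}=V_{-1}=0$. Then
$$h_\omega u=\sum_j(a\bar\omega)^j\big[(1-\tau/4)U_j-(1+\tau/4)U_{j-1}\big].$$
Since $\tau$ is radial, with $\lambda=\bar\omega\omega'$ we obtain
$$\langle Tu,v\rangle=\sum_j\frac{\lambda^j}{j+1}\big[\alpha_jU_j\bar V_j-\beta_j(U_j\bar V_{j-1}+U_{j-1}\bar V_j)+\alpha'_jU_{j-1}\bar V_{j-1}\big].$$

Restrict to polynomials of degree at most $\nu$ and drop the terms $j>\nu$. The dropped terms form a rank-one operator of norm $O_\ell(\nu^2r^{2\nu})$. The resulting operators $T_\nu$, extended by the identity, therefore converge to $T$ in trace norm. It suffices to prove the bounds for $T_\nu$ with $\nu$ large.

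Completing squares from the top gives
$$\langle T_\nu u,v\rangle=\sum_{j\le\nu}\frac{\lambda^j\pi_j}{j+1}\Big(U_j-\frac{\beta_j}{\pi_j}U_{j-1}\Big)\Big(\bar V_j-\frac{\beta_j}{\pi_j}\bar V_{j-1}\Big), \tag{15}$$
where
$$\pi_j=\alpha_j+w_j,\qquad w_\nu=0,\qquad w_{j-1}=\lambda\,\frac j{j+1}\,\frac{\Delta_j+\alpha'_jw_j}{\alpha_j+w_j}. \tag{16}$$
The next step shows that $\pi_j\ne0$. The changes of variables are triangular in the orthonormal basis $\sqrt{j+1}\,a^j$, so $\det T_\nu=\prod_j\pi_j$.

*3) Bounds on $w_j$.* If $|w_j|\le1/(2x)$, then $|\pi_j-1|\le1/x$, and (14) gives
$$|w_{j-1}|\le\frac1{2(x-1)}\cdot\frac{x-2}{x-1}\Big(1+\frac1x+\frac1{8x^2}\Big)\le\frac1{2(x-1)}.$$
By backward induction, $|w_j|\le1/(2(j+2))$ for all $j$.

Next put $\kappa_i=i\alpha'_i/((i+1)\pi_i)$. Then $\kappa_i=1+O(1/i)$ and $|\kappa_i|\le\alpha_i'\le e^{1/(2(i+2))}$. Iterating (16), for $j\ge1$,
$$w_{j-1}=\sum_{i=j}^\nu\lambda^{i-j+1}e_i,\qquad e_i=\kappa_j\cdots\kappa_i\,\Delta_i/\alpha'_i .$$
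Since $(1-r^2)r^{2i}\le1/i$, we have $\Delta_{i+1}-\Delta_i=O(i^{-3})$ uniformly in $\ell$. Hence
$$|e_i|\le Cj^{-1/2}i^{-3/2}r^{2i},\qquad|e_{i+1}-e_i|\le Cj^{-1/2}i^{-5/2}.$$
Direct summation bounds $|w_{j-1}|$ by $Cr^{2j}/j\le C\ell/j^2$. Summation by parts bounds it by $C/(j^2|1-\lambda|)$. Together,
$$|w_j|\le\min\Big(\frac1{2(j+2)},\frac{Cm}{(j+1)^2}\Big). \tag{17}$$

*4) Determinants.* We have $\log|\pi_j|\le-t_j/2+|w_j|+O(x^{-2})$. By (17), $\sum|w_j|\le\frac12\log m+C$. This proves $|\det T|\le C\sqrt{m/\ell}$.

Now let $\lambda=1$ and $y=(\sqrt2-1)/2$, so that $1/(4y)=1+y$. The right side of (16) is nonnegative and increasing in $w_j\ge0$. If $0\le w_j\le y/x$, then (14) gives
$$0\le w_{j-1}\le\frac y{x-1}\cdot\frac{(x-2)\big(x+y+\frac32+\frac1{8x}\big)}{x\big(x+y-\frac12\big)}\le\frac y{x-1}.$$
So $w_j\le y/(j+2)$ for all $j$. Using (17) for $j>\ell$, we get $\sum w_j\le y\log\ell+C$. Thus $\det T\le C\ell^{y-1/2}=C\ell^{1/\sqrt2-1}$.

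*5) The inverse.* We have $u(r\omega)=\sum_ic_iU_i$, where $c_i=(1-r)r^i$ for $i<\nu$ and $c_\nu=r^\nu$. These weights form a truncated geometric distribution with mean at most $2\ell$. Inverting (15) shows that $(T^{-1}K_{r\omega'})(r\omega)$ is the limit of
$$\sum_{i,i'}c_ic_{i'}\sum_{j\le\min(i,i')}\lambda^{-j}E_j,\qquad E_j=\frac{j+1}{\pi_j}\prod_{j<l\le i}\frac{\beta_l}{\pi_l}\prod_{j<l\le i'}\frac{\beta_l}{\pi_l}.$$
We have $\beta_l\le1$ and $-\log|\pi_l|\le\frac1{2(l+2)}+|w_l|+O(l^{-2})$. With $B=\sqrt{(i+1)(i'+1)}$, (17) therefore gives
$$|E_j|\le CB\max\Big(1,\frac m{j+1}\Big),\qquad\frac{E_{j+1}}{E_j}=1+O\Big(\frac1{j+1}\Big).$$
The terms $j\le m$ contribute at most $CBm\log\ell$. The remaining terms, summed directly or by parts, contribute at most
$$CB\min\big(i+1,\ \log(i+2)/|1-\lambda|\big).$$
Averaging over $i,i'$ gives $Cm\ell\log\ell$. ∎

### C. Proof of Lemma 3

The integrand of $S$ is the product of the independent variables $|f(r\omega)|^2\Pi_f(h_\omega)$ and $g(r\omega)\Pi_g(h_\omega)$.

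For the first moment, rotation invariance lets us take $\omega=1$. On Taylor coefficients,
$$(T_{h_1}u)_j=(1-t_j/4)u_j-(t_j/2)\sum_{i<j}u_i .$$
Hence $\det T_{h_1}=\prod(1-t_j/4)\ge c\ell^{-1/4}$, and $T_{h_1}$ is invertible. If $T_{h_1}u$ has nonnegative coefficients, induction gives $u_j\ge(T_{h_1}u)_j$. In particular, $(T_{h_1}^{-1}K_r)(r)\ge K_r(r)=\ell^2$.

For $u=T_{h_1}^{-1}K_0$, the partial sums satisfy $U_0\ge1$ and $U_j\ge(1+t_j/2)U_{j-1}$. Thus $U_j\ge c\sqrt\ell$ for $j\ge\ell$, and $u(r)=(1-r)\sum r^jU_j\ge c\sqrt\ell$. By (9),
$$\mathbb E[|f(r)|^2\Pi_f(h_1)]\ge c\ell^{3/4},\qquad\mathbb E[g(r)\overline{g(0)}\Pi_g(h_1)]\ge c\ell^{1/4}.$$
Multiplying proves the first claim.

Write $\mathbb E|S|^2$ as an integral over $(\omega,\omega')$ and apply Lemma 2. By (10), the factor from $f$ has modulus at most $C\ell^2\sqrt{m/\ell}$. By (9) and $|1-r^2\omega\bar\omega'|\le C/m$, the factor from $g$ has modulus at most $C\ell\log\ell\sqrt{m/\ell}$. Since $\iint m\,d\omega\,d\omega'\le C\log\ell$, the second claim follows.

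Finally, (9) and Lemma 2 give
$$\mathbb E\big[|f(r\omega)|^2\Pi_f(|h_\omega|^2)\big]\le\ell^{-1}\cdot C\ell^{1/\sqrt2-1}\cdot4\ell^2=C\ell^{1/\sqrt2}.$$
The square of this expectation is $\mathbb EQ$. ∎

### D. Proof of Theorem 1

*1) One center.* By Lemma 3, $\mathbb E|S\,g(0)|\ge c_1\ell$ for a constant $c_1>0$. The event $|S|<c_1\ell/2$ contributes at most $c_1\ell/2$ to this expectation. Hölder's inequality with exponents $2,4,4$ then gives $\mathbb P(|S|\ge c_1\ell/2)\ge c/\log^4\ell$. By Markov's inequality, for large $C$ the event
$$\mathcal E=\{|S|\ge c_1\ell/2,\ \ Q\le C\ell^{\sqrt2}\log^4\ell\}$$
has probability $P\ge c/\log^4\ell$.

*2) Many centers.* The group $SU(1,1)$ acts on both $f$ and $g$ by
$$F\mapsto(\bar\beta z+\bar\alpha)^{-1}F\Big(\frac{\alpha z+\beta}{\bar\beta z+\bar\alpha}\Big),\qquad|\alpha|^2-|\beta|^2=1 .$$
This action includes the $\mathcal U_\mu$ and preserves the law of $(f,g)$. It gives a unitary representation on the mean-zero square-integrable functions of $(f,g)$.

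Centered polynomials in the Taylor coefficients and their conjugates are dense in this space. By Wick's formula, their matrix coefficients are polynomials without constant term in finitely many matrix entries of the action on $H^2$ and their conjugates. Each such entry is $O(|\alpha|^{-1})$, by Cauchy's estimate on $|z|=1/2$. Now $|\alpha|^{-1}=\sqrt{1-\xi^2}$, and Haar measure projects to $(1-\xi^2)^{-2}$ times area. So these matrix coefficients lie in every $L^{2+t}$, and (7) applies.

The event $\mathcal E$ is invariant under the rotation subgroup. Let $\mathcal E_\mu$ be the same event for $(\mathcal U_\mu f,\mathcal U_\mu g)$. Two centers that are $t$ steps apart around the circle satisfy $1-\xi(\mu,\mu')^2\le C/(1+t)^2$. Apply (7) to $\mathbf 1_{\mathcal E}-P$. The number of centers at which $\mathcal E_\mu$ occurs then has mean $JP$ and variance at most $CJP\log^2J$. By Chebyshev's inequality, it is zero with probability at most $C\log^6N/J\le\eta/2$.

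*3) Stability.* Put $r'=(1+r)/2$. We claim that, with probability $1-O(N^{-2})$, every analytic $F$ with $|F-fg|\le\delta\le N^{-C}$ on $|z|\le r'$ satisfies
$$\sup_\omega|q_F(\omega)-q_{fg}(\omega)|\le N^C\delta. \tag{18}$$

With the stated probability, the $j$th coefficients of $f,g$ have modulus at most $N(j+1)$ for all $j$. Then $f,g$ and their first two derivatives are bounded by $N^6$ on $|z|\le r'$.

At a fixed point, each of the pairs $(f,f')$, $(g,g')$, $(f,g)$ has density at most $\pi^{-2}$. Take a net of spacing $N^{-14}$. Outside an event of probability $O(N^{-4})$, there is no point of the disk $|z|\le r'$ at which both members of a pair are smaller than $N^{-8}$.

At a given point, suppose without loss of generality that $|g|\ge N^{-8}$. Either $|f|\ge N^{-22}/2$, or else $|f'|\ge N^{-8}$ and $|(fg)'|\ge N^{-16}/2$. In both cases, $|fg|+|(fg)'|\ge N^{-31}$.

Now move linearly from $fg$ to $F$. By Cauchy's estimates, all zeros in $|z|<(r+r')/2$ remain simple, with derivative at least $N^{-32}$ in modulus. They move with speed at most $N^{32}\delta$. They are $N^{-C}$-separated, so there are at most $N^C$ of them. The function $h_\omega$ is bounded by one, is $C\ell$-Lipschitz, and equals one for $|a|\ge r$. This proves (18).

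*4) The finite signal.* Let $N'=\lfloor N/2\rfloor$. Couple $f$ and $g$ so that their first $N'$ coefficients are those of $p$ and $p^\sharp$. These involve disjoint entries of $\boldsymbol\rho$, so $f$ and $g$ can be kept independent. For $|z|\le r'$,
$$1-|\varphi_\mu(z)|\ge\frac c{J\ell}\ge\frac{c\log^2N}N .$$
With probability $1-O(1/N)$, the terms of degree at least $N'$ therefore contribute at most $e^{-c\log^2N}$ to each of $\mathcal U_\mu f$, $\mathcal U_\mu g$, $\mathcal U_\mu p$ and $\mathcal U_\mu p^\sharp$ on this disk. A perturbation of size $\delta$ in the data changes $R_\mu$ by at most $CNJ\delta$.

Apply (18) at all $J\le N$ centers. The unnormalized vector (4) satisfies $\boldsymbol\rho^H\mathbf v=S+o(1)$, where $S$ is evaluated at $(\mathcal U_\mu f,\mathcal U_\mu g)$. The map $F\mapsto(\mathcal U_\mu F)(r\omega)$ is a contraction from $H^2$ to $L^2(d\omega)$. Hence so is its adjoint, and $\|\mathbf v\|\le\sqrt Q+o(1)$. On $\mathcal E_\mu$,
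$$\frac{|\mathbf v^H\boldsymbol\rho|^2}{\|\mathbf v\|^2}\ge\frac{c\,\ell^\gamma}{\log^4N}\ge\frac{c\,(\eta N)^\gamma}{\log^{4+9\gamma}N}.$$
Since $4+9\gamma<10$, this gives (11).

The zeros of $R_\mu$ are the preimages under $\varphi_\mu$ of the zeros of the polynomial $R$. The integrand of (4) is $N^C$-Lipschitz in $\omega$ and in these zeros. Root finding to accuracy $N^{-C}$ and a Riemann sum with $N^C$ nodes therefore suffice, after increasing $C$. ∎

### E. Proof of Theorem 2

By scale invariance, take $\theta=1$. Let $\delta_0$ be a small absolute constant, fixed below, and assume $\epsilon\le\delta_0$.

*1) The initial point.* For each candidate,
$$\mathbf W^H\mathbf v=(\boldsymbol\rho^{*H}\mathbf v)\,\mathbf s^*+\mathbf g_{\mathbf v}.$$
Given $\boldsymbol\rho^*$, the vector $\mathbf g_{\mathbf v}$ is standard Gaussian on the orthogonal complement of $\mathbf s^*$. By Gaussian concentration, with probability $1-O(1/N)$,
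$$|\mathbf g_{\mathbf v}^H\mathbf s|=|\mathbf g_{\mathbf v}^H(\mathbf s-\mathbf s^*)|\le E:=C\sqrt{k+\log N}$$
for all candidates and all $\mathbf s\in\mathbb T$.

Let $a=\max_{\mathbf v}|\mathbf v^H\boldsymbol\rho^*|$. The encoder maximizes the score over $\mathbb T$, and $\mathbb T$ contains every $e^{i\phi}\mathbf s^*$. So the winning score is at least $a$. It is also at most $a|\mathbf s^{*H}\mathbf s^{(0)}|+E$. Hence $\operatorname{dist}^2(\mathbf s^{(0)},\mathbf s^*)\le2E/a\le\delta_0^2$, by (11) and (12).

*2) Uniform estimates.* Multiplying the rows of $\mathbf A$ by phases does not change (5), so assume $\mathbf A\mathbf s^*=\mathbf b$. On the complement of $\mathbf s^*$, the matrix is still standard Gaussian and independent of $\mathbf b$. Write $\mathbf u_\perp$ for the component of $\mathbf u$ in this complement, and put $\kappa=\sqrt{(k+\log N)/N}=o(1)$.

With probability $1-O(1/N)$, we have $N/2\le\|\mathbf b\|^2\le2N$, and at most $2\sqrt{\delta_0}N$ entries of $\mathbf b$ are below $\delta_0^{1/4}$. With the same probability, for all $\mathbf u,\mathbf u'\in\mathbb U$ and all nonempty row sets $I$,
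$$\Big|\operatorname{Re}(\mathbf u_\perp'^H\mathbf u_\perp)-\tfrac2N\operatorname{Re}(\mathbf A\mathbf u'_\perp)^T\operatorname{Re}(\mathbf A\mathbf u_\perp)\Big|\le C\kappa,\qquad|\mathbf b^T\mathbf A\mathbf u_\perp|\le CN\kappa, \tag{19}$$
$$\|\mathbf A_I\mathbf u\|\le C\sqrt{|I|\log(eN/|I|)}+C\sqrt N\kappa. \tag{20}$$
The first bound in (19) follows from (8) by polarization, and the second from Gaussian concentration given $\mathbf b$. For (20), apply (8) to the real and imaginary parts before rephasing, and take a union bound over $I$.

*3) Contraction.* Rotate the current iterate $\mathbf s$ so that $\mathbf s^{*H}\mathbf s\ge0$. Suppose $\delta:=\max(\|\mathbf s-\mathbf s^*\|,\epsilon)\le\delta_0$. Write $\mathbf s-\mathbf s^*=\delta\mathbf u$ with $\mathbf u\in\mathbb U$, and put $\mathbf e=\delta\mathbf A\mathbf u$. Then $|\mathbf s^{*H}\mathbf u|\le\delta/2$ and $\|\mathbf e\|\le C\delta\sqrt N$. Expanding the phase gives
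$$\mathbf A\mathbf s-\mathbf b\odot\operatorname{ph}(\mathbf A\mathbf s)=\operatorname{Re}\mathbf e+\mathbf e',\qquad|e'_m|\le C\min(|e_m|,|e_m|^2/b_m).$$

Let $I=\{m:|e_m|>\sqrt{\delta_0}\,b_m\}$. Each $m\in I$ has $b_m<\delta_0^{1/4}$ or $|e_m|>\delta_0^{3/4}$, so $|I|\le C\sqrt{\delta_0}N$. Use (20) on $I$ and the quadratic bound elsewhere. This gives $\|\mathbf e'\|\le C\delta\sqrt N(\delta_0^{1/5}+\kappa)$.

By (19), the rescaling of $\mathbf b$ in (5) adds a vector of norm
$$\big|\|\mathbf b+\mathbf e\|-\|\mathbf b\|\big|\le\frac{2|\mathbf b^T\mathbf e|+\|\mathbf e\|^2}{\|\mathbf b\|}\le C\delta\sqrt N(\kappa+\delta).$$
Also by (19), for every $\mathbf u'\in\mathbb U$,
$$\big|\operatorname{Re}\,\mathbf u'^H\big(\mathbf u-\tfrac2N\mathbf A^H\operatorname{Re}(\mathbf A\mathbf u)\big)\big|\le C(\kappa+\delta).$$
Let $\mathbf z$ be the argument of $\mathcal G$ in (5). For $\delta_0$ small and $N$ large, these three estimates give
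$$\sup_{\mathbf u'\in\mathbb U}\operatorname{Re}\,\mathbf u'^H(\mathbf z-\mathbf s^*)\le C\delta(\delta_0^{1/5}+\kappa)\le\delta/4 .$$

The nearest point $\mathbf s^+=\mathcal G(\mathbf z)$ satisfies $\|\mathbf s^+-\mathbf s^*\|^2\le2\operatorname{Re}(\mathbf s^+-\mathbf s^*)^H(\mathbf z-\mathbf s^*)$. Hence $\|\mathbf s^+-\mathbf s^*\|\le\max(\epsilon,\delta/2)$, and induction proves the first claim. The second follows from $\|\mathbf W\mathbf u\|\le C\sqrt N$ on $\mathbb U$ and $\|\boldsymbol\rho^*\|=\|\mathbf b\|$. ∎

### F. Proof of Theorem 3

Let $\boldsymbol\Sigma=\mathbb E[\boldsymbol\rho\boldsymbol\rho^H\mid R]$ and $Y=p(\omega)\overline{p(\omega')}$. By Parseval's identity,
$$\big(\mathbb E|\mathbf v^H\boldsymbol\rho|^2\big)^2\le\mathbb E\|\boldsymbol\Sigma\|_F^2=\iint\mathbb E\big|\mathbb E[Y\mid R]\big|^2d\omega\,d\omega'.$$
Since $\mathbb E|Y|^4\le CN^4$, it suffices to bound the integrand by $CN^{2-c}$ when $|\omega-\omega'|\ge N^{-1/4}$. By rotation, take $\omega=1$. We will find order $\log N$ zeros whose reflections independently randomize the phase of $Y$.

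*1) Good scales.* Let $\Lambda$ be a large constant. Take the centers $\mu_j=1-\Lambda^{-j}$ with $N^{1/2}\le\Lambda^j\le N^{3/4}$, and let $\nu$ be their number. Put
$$\delta_j=\sup_{|z|\le1/2}\max\big(|\mathcal U_{\mu_j}p-z|,\ |\mathcal U_{\mu_j}p^\sharp-1|\big),\qquad\psi_j=\max(1-100\delta_j,0).$$
Call $j$ *good* if $\psi_j>0$. By the coupling in Appendix D, the pair $(\mathcal U_{\mu_j}p,\mathcal U_{\mu_j}p^\sharp)$ converges in law to $(f,g)$ on $|z|\le1/2$, uniformly in $j$. Hence $\mathbb E\psi_j\ge c_0>0$, with $c_0$ independent of $\Lambda$.

For any polynomial $p$ with coefficients $\rho_i$, put $\tilde p(t)=\sum|\rho_i|t^i$. Hilbert's inequality gives
$$\sum_j\sup_{|z|\le1/2}|\mathcal U_{\mu_j}p|^2\le C\sum_j\Lambda^{-j}\tilde p(1-\Lambda^{-j}/3)^2\le C\int_0^1\tilde p(t)^2dt\le C\|\boldsymbol\rho\|^2 .$$
The same holds for $p^\sharp$. So $\sum\psi_j$ is a $C\sqrt\nu$-Lipschitz function of $\boldsymbol\rho$. By Gaussian concentration, at least $c_0\nu/2$ indices are good, except with probability $e^{-c\nu}$.

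*2) The conditional law.* Call $j$ *active* if $R$ has exactly one zero $a_j$ in $\varphi_{\mu_j}(\{|z|<1/100\})$. These disks are disjoint. Activity is determined by $R$, and good indices are active by Rouché's theorem.

For each active $j$, the polynomial $p$ contains either the factor $z-a_j$ ("inside") or $1-\bar a_jz$ ("outside"). Let $p_0$ be the quotient of $p$ by all these factors, and define $p_0^\sharp$ using its own degree. Condition on the active set, the $a_j$ and $p_0$. These data determine $R$.

All assignments of sides give the same norm, and hence the same Gaussian density. The real Jacobian of polynomial multiplication is the squared modulus of the product of the pairwise resultants. So the conditional probability of an assignment is proportional to
$$\prod_{j\text{ inside}}|p_0(a_j)|^2\prod_{j\text{ outside}}|p_0^\sharp(a_j)|^2\prod_{i<j\text{ on the same side}}\xi(a_i,a_j)^2. \tag{21}$$

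Following Edwards and Sokal [22], join each pair on opposite sides by a bond, independently with probability $1-\xi(a_i,a_j)^2\le C\Lambda^{-|i-j|}$. Condition also on the bonds. By (21), the side of an index with no bond is now independent of all other sides, with odds $|p_0(a_j)/p_0^\sharp(a_j)|^2$.

Given $p$, the expected number of bonds is at most $C\nu/\Lambda$. For large $\Lambda$, Chernoff's bound shows that there are at most $c_0\nu/8$ bonds, except with probability $e^{-c\nu}$. At least $c_0\nu/4$ good indices then have no bond.

*3) Loss of phase.* For good $j$, Möbius invariance and Cauchy's estimate give
$$\tfrac12\le(1-|a_j|^2)\,|(p/p^\sharp)'(a_j)|\le2 .$$
This quantity equals $|p_0(a_j)/p_0^\sharp(a_j)|\prod_{i\ne j}\xi(a_i,a_j)^{\pm1}$. For large $\Lambda$ the product lies in $[1/2,2]$, so the odds lie in $[1/16,16]$.

Put $B_a(z)=(z-a)/(1-\bar az)$. Reflecting $a_j$ outward multiplies $Y$ by the unimodular number $B_{a_j}(\omega')/B_{a_j}(1)$. We have $B_{\mu_j}(1)=1$ and $B_{\mu_j}(\omega')=-1+O(N^{-1/4})$. Up to a unimodular constant, $B_{a_j}=B_\zeta\circ B_{\mu_j}$ with $|\zeta|<1/100$. The multiplier therefore has negative real part.

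Each good index with no bond thus reduces the modulus of the conditional mean of $Y$ by a factor at most $1-c$. Since $\nu\ge c\log N$, this modulus is at most $|Y|N^{-c}$ outside an event of probability $CN^{-c}$. It is always at most $|Y|$. The Jensen and Cauchy–Schwarz inequalities give $\mathbb E|\mathbb E[Y\mid R]|^2\le CN^{2-c}$. ∎
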